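\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{example}{Example}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\cdet}{c_{\rm det}}
\newcommand{\T}{^{\rm T}}

\title{A short proof of consistency of the empirical Bayes method\\ in general linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Sato and Fukahata that the maximum marginal likelihood estimate (MMLE) of the two variance scales in a general linear model is consistent when the number of model parameters is proportional to the number of data.
First, we show that the sign of the slope of the profile likelihood is decided by a sum of squares plus a linear noise term, both formed from one monotone vector.
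By summation by parts and the law of large numbers, the squares dominate everywhere outside a small neighborhood of the truth.
The argument needs no Hessian, compactness, concentration inequality, or bound on the spectrum of the design.
Second, we add one maximal inequality and find the exact form of the well-posedness hypothesis: the MMLE is consistent for all true values if and only if an explicit sum of squared eigenvalue deviations diverges.
\end{abstract}

\noindent{\bf MSC:} Primary 62F12; secondary 62C12, 62J05.\\
{\bf Keywords:} Empirical Bayes method, consistency, restricted maximum likelihood.

\section{Introduction}

A regularized least square inversion depends on two variance scales, one for the noise and one for the prior. They are commonly selected by maximizing the marginal likelihood, a rule also known as Akaike's Bayesian information criterion~\cite{akaike,yabuki}. Sato and Fukahata~\cite[Theorem 3.2]{sato} state that this maximum marginal likelihood estimate (MMLE) is consistent when the model parameters are proportional in number to the data. The difficulty is that the log marginal likelihood is a nonconcave function on a noncompact domain. Their argument locates a local maximum through the Fisher information, excludes other stationary points of the cross entropy by a continuation in the true hyperparameter, derives a quadratic gap around the mode, and transfers that gap to the random likelihood.

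The same estimate is known in mixed models as restricted maximum likelihood~\cite{harville,patterson}. Jiang obtained consistent roots of the likelihood equations~\cite{jiang96}, and consistent maximizers for balanced models or over sieves~\cite{jiang97}. The latter paper also reports that the unrestricted maximizer can fail in its wider class of mixed models. For random designs, random matrix theory gives a consistent root~\cite{hu,jiang16} or a consistent maximizer over a compact range~\cite{bonnet}. The closest result for the global maximizer with a fixed design is that of Dicker and Erdogdu~\cite[Proposition 1]{dicker}. They compare the profile likelihood with its population version through a uniform Hanson--Wright inequality proved by chaining. Their bounds are exponential and allow sub-Gaussian effects, but depend on the extreme nonzero eigenvalues of the design.

In this study, we determine only the sign of the slope of the profile likelihood, which turns out to require nothing beyond the law of large numbers (\S\ref{sec:main}). We then find the weakest hypothesis under which the conclusion holds (\S\ref{sec:sharp}). The diagonalization and the profile likelihood equation are standard~\cite{dicker,harville,hu,patterson}. Reducing monotone weights to partial sums is a device from the theory of cross-validation~\cite{li,speckman}, and the dyadic argument in \S\ref{sec:suff} is of the kind used for ordered smoothers~\cite{golubev,kneip}. What we add is the form~(\ref{eq:slope}) of the slope, to which that device applies on the whole domain at once.

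\section{Problem setting and preliminary}

This section fixes the model, puts it in diagonal form, and proves one lemma on monotone weights.

\subsection{Model and well-posedness}

Let the data ${\bf d}\in\mathbb R^N$ and model parameters ${\bf a}\in\mathbb R^M$ follow
\begin{equation}
{\bf d}|{\bf a}\sim\mathcal N({\bf Ha},\sigma^2{\bf E}),\qquad
\text{prior density}\propto\rho^{-P}\exp\left(-\frac{{\bf a}\T{\bf Ga}}{2\rho^2}\right),
\label{eq:model}
\end{equation}
where ${\bf E}$ is positive definite and ${\bf G}$ is positive semidefinite of rank $P$. The matrices, $M$ and $P$ depend on $N$, and all limits are taken as $N\to\infty$. We write
\[
\bbeta:=(1/\sigma^2,1/\rho^2)\in(0,\infty)^2,\qquad \lambda:=\sigma^2/\rho^2,\qquad n:=N+P-M .
\]
The data are generated with fixed true values $\bbeta_0,\sigma_0^2,\rho_0^2,\lambda_0$, and $\langle\cdot\rangle$ denotes expectation. The component of ${\bf a}$ in $\ker{\bf G}$, along which the prior is flat, may be generated in any way.

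As in Ref.~\cite{sato}, we assume throughout that $n>0$ and that the regularized least square estimate is unique, that is, $\ker{\bf H}\cap\ker{\bf G}=\{0\}$. Integrating out ${\bf a}$ gives the marginal likelihood $L$ of~\cite[eqs.~21 and 33]{sato}:
\begin{equation}
-2\ln L(\bbeta)=\frac{{\bf d}\T\tilde{\bf E}(\lambda){\bf d}}{\sigma^2}+n\ln\sigma^2-P\ln\lambda+\ln|{\bf H}\T{\bf E}^{-1}{\bf H}+\lambda{\bf G}|+const.,
\label{eq:L}
\end{equation}
where $\tilde{\bf E}(\lambda):={\bf E}^{-1}-{\bf E}^{-1}{\bf H}({\bf H}\T{\bf E}^{-1}{\bf H}+\lambda{\bf G})^{-1}{\bf H}\T{\bf E}^{-1}$. The MMLE is any maximizer of $L$ over $(0,\infty)^2$, and is given a fixed arbitrary value if there is none. Consistency means convergence in probability to $\bbeta_0$.

Let $\cdet$ be the variance of the $n$ nonzero eigenvalues of ${\bf E}\tilde{\bf E}(\lambda_0)$~\cite[eq.~41]{sato}. The remaining well-posedness hypothesis of Ref.~\cite{sato} is worded as ${\bf G}\not\propto{\bf H}\T{\bf E}^{-1}{\bf H}$, but is used quantitatively: the curvature $c_{\mathcal I}$ of~\cite[eqs.~39--44]{sato}, which is of order $n\cdet/N$, is treated as a positive constant. Since $n\le N$ and $\cdet\le1$, this implies
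\begin{equation}
n\to\infty,\qquad \liminf\cdet>0\qquad(\text{well-posedness}).
\label{eq:W}
\end{equation}
We assume only condition~(\ref{eq:W}) in \S\ref{sec:main}, with no restriction on $M/N$ or $P/M$. Some quantitative condition is unavoidable, because the theorem is false under nonproportionality alone (\S\ref{sec:nec}). In \S\ref{sec:sharp} we relax condition~(\ref{eq:W}) to a necessary and sufficient one, so the result does not depend on how well-posedness is interpreted.

\subsection{Diagonal form of the marginal likelihood}

Write ${\bf a}={\bf B}_0{\bf a}_0+{\bf B}_1{\bf a}_1$, where the columns of ${\bf B}_0$ are a basis of $\ker{\bf G}$ and ${\bf B}_1\T{\bf GB}_1={\bf I}_P$. The prior is then flat in ${\bf a}_0$, and ${\bf a}_1\sim\mathcal N(0,\rho^2{\bf I})$. With ${\bf Z}_j:={\bf E}^{-1/2}{\bf HB}_j$,
\[
{\bf E}^{-1/2}{\bf d}={\bf Z}_0{\bf a}_0+{\bf Z}_1{\bf a}_1+{\bf e},\qquad {\bf e}\sim\mathcal N(0,\sigma^2{\bf I}).
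\]
The matrix ${\bf Z}_0$ has full column rank $M-P$, so the orthogonal complement of its range has dimension $n$. Let the columns of ${\bf K}$ be an orthonormal basis of this complement such that ${\bf K}\T{\bf Z}_1{\bf Z}_1\T{\bf K}$ is diagonal, with entries $s_1\ge\dots\ge s_n\ge0$. Then ${\bf y}:={\bf K}\T{\bf E}^{-1/2}{\bf d}$ does not involve ${\bf a}_0$ and has independent components $y_i\sim\mathcal N(0,\sigma^2+\rho^2s_i)$. Up to a constant Jacobian, integration over ${\bf a}_0$ integrates the density of ${\bf E}^{-1/2}{\bf d}$ along the range of ${\bf Z}_0$, which leaves the density of ${\bf y}$. Hence
\begin{equation}
-2\ln L(\bbeta)=\sum_{i=1}^n\left[\ln(\sigma^2+\rho^2s_i)+\frac{y_i^2}{\sigma^2+\rho^2s_i}\right]+const.
\label{eq:diag}
\end{equation}

We define
\[
\xi_i:=\frac{y_i^2}{\sigma_0^2+\rho_0^2s_i},\qquad w_i:=\frac{\lambda_0}{\lambda_0+s_i}.
\]
The $\xi_i$ are independent $\chi^2_1$ variables, and $0<w_1\le\dots\le w_n\le1$. Operations on vectors in $\mathbb R^n$ are componentwise, and we use the mean and the root mean square
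\[
\bar x:=\frac1n\sum_i x_i,\qquad \|x\|:=\big(\,\overline{x^2}\,\big)^{1/2}.
\]
Comparing the quadratic terms of eqs.~(\ref{eq:L}) and (\ref{eq:diag}) gives ${\bf E}^{1/2}\tilde{\bf E}(\lambda_0){\bf E}^{1/2}={\bf K}\,{\rm diag}(w)\,{\bf K}\T$. The $w_i$ are thus the nonzero eigenvalues of ${\bf E}\tilde{\bf E}(\lambda_0)$, and
\[
\cdet=\|w-\bar w\|^2 .
\]

\subsection{Sums with monotone weights}

We call a vector monotone if it is nondecreasing or nonincreasing in its index. Let $I$ range over the sets $\{1,\dots,k\}$ and $\{k,\dots,n\}$, $1\le k\le n$. Taking successive differences as coefficients, we can write every nonnegative monotone vector $g$ as
\begin{equation}
g=\sum_I\alpha_I{\bf 1}_I,\qquad \alpha_I\ge0,\qquad \sum_I\alpha_I=\max_ig_i .
\label{eq:abel}
\end{equation}
Sums with monotone weights are therefore controlled by two random numbers,
\[
\kappa:=\min_I\frac1{|I|}\sum_{i\in I}\xi_i,\qquad
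\eta:=\max_I\frac{1}{|I|+\sqrt n}\Big|\sum_{i\in I}(\xi_i-1)\Big| .
\]

\begin{lemma}\label{le:mono}
Simultaneously for all monotone $v\in\mathbb R^n$,
\[
\overline{\xi v^2}\ge\kappa\|v\|^2,\qquad \big|\overline{(\xi-1)v}\big|\le4\eta\|v\| .
\]
Moreover, $1/\kappa=O_p(1)$ and $\eta=o_p(1)$ as $n\to\infty$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{le:mono}]
For nonnegative monotone $g$, eq.~(\ref{eq:abel}) gives
\[
\overline{\xi g}\ge\kappa\bar g,\qquad
\big|\overline{(\xi-1)g}\big|\le\eta\Big(\bar g+\frac{\max_ig_i}{\sqrt n}\Big)\le2\eta\|g\| .
\]
The positive and negative parts $v_\pm$ of $v$ are nonnegative and monotone. Applying the first bound to $v_\pm^2$ and the second to $v_\pm$ proves the two inequalities.

By the symmetry $i\mapsto n+1-i$, it suffices to prove the last assertion with $I$ restricted to the sets $\{1,\dots,k\}$. It concerns only distributions, so we may take $\xi$ to be the first $n$ terms of one infinite i.i.d.\ sequence. Let $A_k$ be the mean of its first $k$ terms. Almost surely every $A_k$ is positive and $A_k\to1$. Hence $\kappa\ge\inf_kA_k>0$. For every $m$ we also have
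\[
\eta\le\frac m{\sqrt n}\max_{k\le m}|A_k-1|+\sup_{k>m}|A_k-1| ,
\]
and we let $n\to\infty$ and then $m\to\infty$.
\end{proof}

\section{Consistency of the MMLE in general linear models}
\label{sec:main}

We show that, with probability tending to one, the profile likelihood rises toward the true value from both sides, except possibly in a small neighborhood of it.

\subsection{Slope of the profile likelihood}

We use the coordinates $t:=\lambda/\lambda_0-1\in(-1,\infty)$ and $b:=\rho^2/\rho_0^2\in(0,\infty)$, so that the truth is $(t,b)=(0,1)$, and put
\[
q=q(t):=\frac1{1+tw},\qquad v=v(t):=\frac q{\bar q}-1 .
\]
For every $t$, the vector $v$ is monotone and $\bar v=0$. Since $\sigma^2+\rho^2s_i=(\sigma_0^2+\rho_0^2s_i)\,b/q_i$, eq.~(\ref{eq:diag}) becomes
\begin{equation}
-\frac2n\ln L=\ln b+\frac{\overline{\xi q}}b-\overline{\ln q}+const.
\label{eq:tb}
\end{equation}
For fixed $t$, the only stationary point in $b$ is the global minimum $b=\overline{\xi q}$. The maximizers and stationary points of $L$ therefore correspond to the minimizers and stationary points of
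\[
f(t):=\ln\overline{\xi q}-\overline{\ln q}.
\]
Using $t\,dq/dt=q^2-q$, and then $q(q-\bar q)=(\bar q)^2(v^2+v)$ with $\bar v=0$, we obtain
\begin{equation}
tf'(t)=\frac{\overline{\xi q^2}}{\overline{\xi q}}-\bar q
=\frac{(\bar q)^2}{\overline{\xi q}}\Big[\,\overline{\xi v^2}+\overline{(\xi-1)v}\,\Big].
\label{eq:slope}
\end{equation}

The vector $v$ is small only when $t$ is small. Indeed, $v=(1/\bar q-1-tw)/(1+tw)$. The numerator has norm at least its standard deviation $|t|\sqrt{\cdet}$, and the entries of the denominator lie in $(0,1+|t|]$. Hence
\begin{equation}
\|v(t)\|\ge\frac{|t|}{1+|t|}\sqrt{\cdet}.
\label{eq:lower}
\end{equation}

\subsection{Global analysis}

The bracket in eq.~(\ref{eq:slope}) is a quadratic term plus a linear one. Lemma~\ref{le:mono} and ineq.~(\ref{eq:lower}) show that the quadratic term dominates, which gives Theorem 3.2 of Ref.~\cite{sato}.

\begin{theorem}[Consistency of the MMLE]\label{th:main}
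Consider model~(\ref{eq:model}) under condition~(\ref{eq:W}), and fix any neighborhood of $\bbeta_0$. With probability tending to one, $L$ attains its maximum over $(0,\infty)^2$ and all its stationary points lie in that neighborhood. In particular, the MMLE is consistent.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $\epsilon\in(0,1)$. By Lemma~\ref{le:mono}, the bracket in eq.~(\ref{eq:slope}) is at least $\|v\|(\kappa\|v\|-4\eta)$ for every $t$. By ineq.~(\ref{eq:lower}), $\|v\|\ge\epsilon\sqrt{\cdet}/2$ whenever $|t|\ge\epsilon$. Therefore, on the event $8\eta/\kappa<\epsilon\sqrt{\cdet}$, whose probability tends to one,
\begin{equation}
tf'(t)>0\quad\text{for all } t>-1 \text{ with } |t|\ge\epsilon .
\label{eq:sign}
\end{equation}
Under ineq.~(\ref{eq:sign}), $f$ decreases on $(-1,-\epsilon]$ and increases on $[\epsilon,\infty)$. It thus attains its minimum, and all its stationary points have $|t|<\epsilon$. At each of them,
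\[
\frac{\bar\xi}{1+\epsilon}\le b=\overline{\xi q}\le\frac{\bar\xi}{1-\epsilon}.
\]
Since $\bar\xi\to1$ in probability and $\epsilon$ is arbitrary, the theorem follows.
\end{proof}

The proof of consistency ends here. The same identity also yields the uniqueness statement of~\cite[Theorem 3.3]{sato}, with no cutoff on $\lambda$.

\begin{theorem}[Uniqueness of the stationary point]\label{th:unique}
If $\cdet>0$, then $\bbeta_0$ is the only stationary point of $\langle\ln L\rangle$. Under condition~(\ref{eq:W}), $\ln L$ has exactly one stationary point with probability tending to one.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:unique}]
Taking the expectation of eq.~(\ref{eq:tb}) replaces each $\xi_i$ by $1$. Equation~(\ref{eq:slope}) then reads $tf'(t)=\bar q\|v\|^2$, which is positive for $t\neq0$ by ineq.~(\ref{eq:lower}). This proves the first assertion.

For the second, $dq/dt=-wq^2$ gives
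\[
f''(t)=2\,\frac{\overline{\xi w^2q^3}}{\overline{\xi q}}-\left(\frac{\overline{\xi wq^2}}{\overline{\xi q}}\right)^2-\overline{w^2q^2}.
\]
For $|t|\le\epsilon\le1/2$ we have $|q_i-1|\le2\epsilon$. Chebyshev's inequality gives $\overline{\xi w^k}=\overline{w^k}+o_p(1)$ for $k=0,1,2$. Hence $f''=\cdet+O(\epsilon)+o_p(1)$ uniformly on $[-\epsilon,\epsilon]$, with an absolute constant in $O(\epsilon)$. For a small fixed $\epsilon$, $f$ is thus strictly convex on this interval with probability tending to one, and ineq.~(\ref{eq:sign}) completes the proof.
\end{proof}

\section{Essential condition and generalization}
\label{sec:sharp}

This section, which Theorem~\ref{th:main} does not need, identifies the exact requirement for consistency as
\begin{equation}
n\cdet=\sum_{i=1}^n(w_i-\bar w)^2\to\infty .
\label{eq:sharp}
\end{equation}
Condition~(\ref{eq:sharp}) is a property of the matrices alone. Indeed, $2n^2\cdet=\sum_{i,j}(w_i-w_j)^2$ with $w_i-w_j=\lambda_0(s_j-s_i)/[(\lambda_0+s_i)(\lambda_0+s_j)]$, so a change of $\lambda_0$ multiplies $\cdet$ by a factor bounded away from zero and infinity.

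\subsection{Consistency with a vanishing eigenvalue variance}
\label{sec:suff}

When $\cdet\to0$, we need a finer bound on the linear term $X(t):=\overline{(\xi-1)v(t)}$ for small $\|v(t)\|$. We use Doob's inequality~\cite{durrett}: independent centered variables $Y_i$ satisfy
\[
\Big\langle\max_k\Big(\sum_{i\le k}Y_i\Big)^2\Big\rangle\le4\sum_i\langle Y_i^2\rangle .
\]

\begin{lemma}\label{le:max}
For $0<R\le1$,
\[
\Big\langle\sup_{t:\,\|v(t)\|\le R}|X(t)|\Big\rangle\le\frac{30R}{\sqrt n}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{le:max}]
Fix $T\neq0$ with $\|v(T)\|\le R$, and put $u:=v(T)$ and $p:=1+u$. The vector $p$ is positive, monotone and proportional to $1/(1+Tw)$, with $\bar p=1$ and $\overline{p^2}\le2$.

For $t$ between $0$ and $T$, the vector $1+tw$ is a convex combination of $1$ and $1+Tw$. It is therefore a positive multiple of $1-\theta+\theta/p$ for some $\theta\in[0,1]$, and $q(t)$ is a positive multiple of
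\[
z:=\frac p{\theta+(1-\theta)p}=1+gu,\qquad g:=\frac\theta{\theta+(1-\theta)p}.
\]
Here $g$ is monotone with entries in $[0,1]$. Jensen's inequality with the weights $p_i/n$ gives
\[
\bar z\ge\big[\theta+(1-\theta)\overline{p^2}\,\big]^{-1}\ge1/2 .
\]
Since $v(t)=(gu-\overline{gu})/\bar z$ and $|\overline{gu}|\le R$, eq.~(\ref{eq:abel}) yields
\[
|X(t)|\le\frac2n\max_I\Big|\sum_{i\in I}(\xi_i-1)u_i\Big|+2R\,|\bar\xi-1| .
\]
The right-hand side does not depend on $t$. By ${\rm Var}\,\xi_i=2$ and Doob's inequality applied from each end, its mean is at most $(8\sqrt2+2\sqrt2)R/\sqrt n\le15R/\sqrt n$.

Finally, the set $\{t:\|v(t)\|\le R\}$ is deterministic and contains a neighborhood of $0$. We let $T$ tend within it to its supremum and to its infimum, use monotone convergence, and add the two bounds.
\end{proof}

\begin{theorem}[Consistency under the minimal condition]\label{th:sharp}
The conclusion of Theorem~\ref{th:main} holds under condition~(\ref{eq:sharp}).
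\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Condition~(\ref{eq:sharp}) implies $n\to\infty$. Fix $\epsilon\in(0,1)$ and put $r:=\epsilon\sqrt{\cdet}/2$, so that $\|v\|\ge r$ for $|t|\ge\epsilon$. Where $\|v\|>1$, Lemma~\ref{le:mono} gives $|X|/\|v\|^2\le4\eta$. Every other $t$ with $|t|\ge\epsilon$ satisfies $R/2<\|v\|\le R$ for some $R=2^{-j}\in[r,1]$, and Lemma~\ref{le:max} gives
\[
\Big\langle\sup_{t:\,r\le\|v\|\le1}\frac{|X|}{\|v\|^2}\Big\rangle
\le\sum_{j\ge0:\,2^{-j}\ge r}\frac{120\cdot2^j}{\sqrt n}
\le\frac{480}{\epsilon\sqrt{n\cdet}}\to0 .
\]
Thus $\sup_{|t|\ge\epsilon}|X|/\|v\|^2=o_p(1)$. The bracket in eq.~(\ref{eq:slope}) is at least $\kappa\|v\|^2-|X|$, and $1/\kappa=O_p(1)$. Hence ineq.~(\ref{eq:sign}) holds with probability tending to one, and we conclude as in Theorem~\ref{th:main}.
\end{proof}

\subsection{Necessity of the condition}
\label{sec:nec}

If $n\cdet$ stays bounded, one variance scale can be traded for the other with little change in the law of ${\bf y}$. The standard two-point testing argument~\cite{tsybakov} then excludes every estimator based on ${\bf y}$. This class contains the MMLE, and contains all estimators when ${\bf G}$ has full rank.

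\begin{theorem}[Necessity]\label{th:nec}
If condition~(\ref{eq:sharp}) fails, no estimator based on ${\bf y}$ is consistent for all true values. Consequently, the MMLE is consistent for all true values if and only if condition~(\ref{eq:sharp}) holds.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:nec}]
Choose $\delta\in(0,1/2]$ and a subsequence along which $\delta^2n\cdet\le1$. In the coordinates $\gamma:=(\sigma^2/\sigma_0^2,\rho^2/\rho_0^2)$, the variance of $y_i$ is $(\sigma_0^2+\rho_0^2s_i)[\gamma_1w_i+\gamma_2(1-w_i)]$. Put $h:=(1-\bar w,-\bar w)$, whose Euclidean length is at least $1/\sqrt2$.

For $\gamma\in[1,2]^2$, moving to $\gamma+\delta h\in[1/2,3]^2$ multiplies the variance of $y_i$ by $1+x_i$, where $|x_i|\le\delta|w_i-\bar w|\le1/2$. The Kullback--Leibler divergence of the new law from the old one is
\[
\mathcal D=\frac12\sum_i[x_i-\ln(1+x_i)]\le\frac12\sum_ix_i^2\le\frac12 .
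\]
By Pinsker's inequality~\cite{tsybakov}, their total variation distance is at most $\sqrt{\mathcal D/2}\le1/2$.

For an estimator $\hat\gamma$, let $e_N(\gamma)$ be the probability under $\gamma$ that $|\hat\gamma-\gamma|>\delta/4$. The closed balls of radius $\delta/4$ around $\gamma$ and $\gamma+\delta h$ are disjoint, so $e_N(\gamma)+e_N(\gamma+\delta h)\ge1/2$. Integrating over $\gamma\in[1,2]^2$ gives
\[
\int_{[1/2,3]^2}e_N(\gamma)\,d\gamma\ge\frac14
\]
along the subsequence. By dominated convergence, $e_N$ cannot tend to zero at every $\gamma$. The second assertion follows on combining this with Theorem~\ref{th:sharp}.
\end{proof}

\begin{example}
Take $N=M=P\ge2$, ${\bf E}={\bf G}={\bf I}$ and ${\bf H}={\rm diag}(2,1,\dots,1)$. Then $N+P>M$ and ${\bf G}\not\propto{\bf H}\T{\bf E}^{-1}{\bf H}$. However, all but one of the $w_i$ coincide, so $n\cdet\le1$ and no estimator is consistent for all true values.
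\end{example}

\section{Discussion and conclusions}

The consistency of the MMLE in the two-hyperparameter general linear model follows from the identity~(\ref{eq:slope}), the bound~(\ref{eq:lower}), and Lemma~\ref{le:mono}. The bracket in eq.~(\ref{eq:slope}) depends on the hyperparameters and the design only through a monotone vector, and the lemma covers all such vectors at once. For this reason the limits $\lambda\to0$ and $\lambda\to\infty$, zero or unbounded eigenvalues, and the case $M>N$ need no separate treatment. The proof never shows that the likelihood is close to its mean, which is the step handled by chaining in Ref.~\cite{dicker}. The uniqueness of the stationary point of the cross entropy, an intermediate step in Ref.~\cite{sato}, is not needed either and appears as the special case $\xi=1$.

Our results concern two Gaussian variance components with fixed positive true values. Normality makes the $y_i$ independent, and having only two components lets one ordering of the indices make $v(t)$ monotone for every $t$. We make no claim about more hyperparameters or about the extensions to other model families in~\cite[\S4]{sato}.

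\end{document}
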